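# Limits on Subsystem Instability for Switched Systems with Lower and Upper Bounds on Switching Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched system whose switching intervals have length in $[\tau_1,\tau_2]$, with $\tau_1>0$, can be stable although all its subsystems are unstable. We study how unstable they can be, for $M\ge2$ linear subsystems on $\mathbb R^n$ activated in arbitrary order. First, we characterize exactly the spectral abscissas compatible with uniform exponential stability, by a rank condition on one $M\times M$ matrix. Second, we require each subsystem to have $k$ eigenvalues with real part at least $\gamma$, the other eigenvalues being free. If $n\ge Mk$, every $\gamma$ is possible. If $n<Mk$ and $\tau_1<\tau_2$, the supremum of $\gamma\tau_2$ equals $\lfloor\frac{n-k}{M-1}\rfloor\log\frac{\tau_2}{\tau_2-\tau_1}$, up to an error bounded in terms of $n$ and $M$ only. The upper bounds follow from converse Lyapunov results, and they also hold for the Jacobians of continuously differentiable subsystems.

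## 1 Introduction

Switched systems model plants whose dynamics alternate among finitely many regimes. Given matrices $A_1,\dots,A_M\in\mathbb R^{n\times n}$, we consider

$$\dot x(t)=A_{\sigma(t)}x(t),\qquad t\ge0,\tag{1}$$

where the switching signal $\sigma$ selects the active subsystem; see [6] for background.

Under arbitrary switching, and under the dwell-time constraint of [9], exponential stability of (1) forces every $A_i$ to be Hurwitz. This is no longer true when the switching intervals are also bounded from above, since a direction expanded by one subsystem can be contracted by the next. This effect is the basis of many stabilization schemes for unstable subsystems; see [16] and the survey [17].

For signals with switching intervals in $[\tau_1,\tau_2]$, the analysis of a given family of subsystems is well developed. Sufficient matrix inequalities are given in [16]. Protasov and Kamalov [11] construct Lyapunov multinorms and compute the Lyapunov exponent. Della Rossa [3], building on [15], characterizes stability by multiple Lyapunov functions, for linear and nonlinear subsystems. These results test one family at a time, and they leave open what the upper bound $\tau_2$ can achieve over all families. We therefore ask:

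*How many unstable subsystems, with how many unstable eigenvalues and of what size, can a stable system contain?*

To our knowledge this question has not been studied. It is similar in spirit to the bounds on the delay margin of an unstable plant in [8], which hold for all linear time-invariant controllers. The obvious obstruction, Liouville's formula, involves only the traces of the $A_i$, and it disappears when the stable eigenvalues are fast enough. The obstructions found here persist however fast those eigenvalues are.

Theorem 1 describes exactly the possible spectral abscissas. In particular, $M\ge3$ planar subsystems with spectral abscissa at least $\gamma>0$ can form a stable system if and only if

$$e^{\gamma\tau_2}\cos(\pi/M)<1,$$

whatever the value of $\tau_1>0$. In dimension $n$, the problem is equivalent to the classical one of approximating the identity matrix entrywise by matrices of rank $n$ [1, 7, 10].

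Theorem 2, our main result, concerns subsystems having $k$ eigenvalues with real part at least $\gamma$. The answer is governed by the integer $d=\lfloor (n-k)/(M-1)\rfloor$.

- If $d\ge k$, there is no limitation.
- If $d=0$, the product $\gamma\tau_2$ is bounded, even when $\tau_1=\tau_2$.
- If $0<d<k$, then $\gamma\tau_2$ can be arbitrarily large, but $(\tau_2-\tau_1)/\tau_2$ must be $O(e^{-\gamma\tau_2/d})$, and this order is attained.

In the last regime, stabilization by switching requires an exponentially accurate clock.

Section 2 sets up the problem and Section 3 contains the main results. Section 4 treats nonlinear subsystems and gives examples, and Section 5 concludes. The matrix estimates are proved in the Appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf e_1,\mathbf e_2,\dots$ for the canonical basis. For $P\succ0$ we set $|x|_P^2=x^*Px$. The orthogonal projection of $x$ on a subspace $H$ is $x_H$. The real parts of the eigenvalues of $A$, with multiplicity, are $\alpha_1(A)\ge\dots\ge\alpha_n(A)$.

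## 2 Preliminaries

Throughout, $M\ge2$, $\mathcal I=\{1,\dots,M\}$ and $0<\tau_1\le\tau_2<\infty$. We call $[\tau_1,\tau_2]$ the *window*, and its relative width is

$$\delta:=\frac{\tau_2-\tau_1}{\tau_2}\in[0,1).$$

The class $\mathcal S_{\rm dw}(\tau_1,\tau_2)$ consists of the right-continuous piecewise constant signals $\sigma:\mathbb R_+\to\mathcal I$ with infinitely many switching instants $0=t_0<t_1<\cdots$, such that $\tau_1\le t_{m+1}-t_m\le\tau_2$ and $\sigma(t_{m+1})\ne\sigma(t_m)$ for all $m$. The solution of (1) starting at $x$ is $\Phi_\sigma(\cdot,x)$.

**Definition 1.** System (1) is *uniformly exponentially stable* (UES) if there exist $c,\rho>0$ such that $|\Phi_\sigma(t,x)|\le ce^{-\rho t}|x|$ for all $\sigma\in\mathcal S_{\rm dw}(\tau_1,\tau_2)$, $x\in\mathbb R^n$ and $t\ge0$. For fixed $n$, $M$ and $1\le k\le n$, the *tolerable instability of order $k$* is

$$\Gamma_k(\tau_1,\tau_2):=\sup\Big\{\min_{i\in\mathcal I}\alpha_k(A_i)\ \Big|\ A_1,\dots,A_M\in\mathbb R^{n\times n},\ \text{(1) is UES}\Big\}.$$

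The choice $A_i=-\varepsilon I$ shows that $\Gamma_k\ge0$. Shrinking the window or deleting subsystems preserves UES.

We use the converse Lyapunov result of [3, Corollary 1] in the following form; see also [11].

**Lemma 1.** *System (1) is UES if and only if there exist norms $v_1,\dots,v_M$ and $\theta\in(0,1)$ such that*

$$v_j(e^{tA_i}x)\le\theta\,v_i(x),\qquad\forall i\ne j,\ \forall t\in[\tau_1,\tau_2],\ \forall x\in\mathbb R^n.\tag{2}$$

*Proof.* (⇐) The values $v_{\sigma(t_m)}(\Phi_\sigma(t_m,x))$ decay at least like $\theta^m$, and the switching intervals have length at most $\tau_2$.

(⇒) Let $v_i(x)$ be the supremum of $e^{\rho s}|\Phi_\sigma(s,x)|$ over $s\ge0$ and admissible $\sigma$ with $\sigma(0)=i$. A signal starting with $j\neq i$ remains admissible when preceded by an interval of length $t\in[\tau_1,\tau_2]$ in mode $i$. This gives (2) with $\theta=e^{-\rho\tau_1}$. ∎

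By compactness, (2) persists on a slightly larger window with a larger $\theta<1$. Hence

$$\Gamma_k(\tau,\tau)=\sup_{0<\tau_1<\tau}\Gamma_k(\tau_1,\tau).\tag{3}$$

Our constructions use a standard idea from singular perturbations: fast stable dynamics act as a projection. See [4] for the switched setting.

**Lemma 2.** *For $i\in\mathcal I$, let $\Pi_i$ be a projection of $\mathbb R^n$ onto a subspace $E_i$, let $\Lambda_i$ be a linear operator on $E_i$, and let $\nu_i$ be a norm on $E_i$. Suppose that, for some $\theta\in(0,1)$,*

$$\nu_j(\Pi_je^{t\Lambda_i}x)\le\theta\,\nu_i(x),\qquad\forall i\ne j,\ \forall t\in[\tau_1,\tau_2],\ \forall x\in E_i.\tag{4}$$

*Then (1), with $A_i=\Lambda_i\Pi_i-L(I-\Pi_i)$, is UES for all sufficiently large $L$.*

*Proof.* We have $e^{tA_i}=e^{t\Lambda_i}\Pi_i+e^{-Lt}(I-\Pi_i)$. For $\varepsilon\in(0,1]$ let $v_i(x)=\nu_i(\Pi_ix)+\varepsilon|x|$. There is $c>0$, independent of $\varepsilon$ and $L>0$, such that

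$$v_j(e^{tA_i}x)\le(\theta+c\varepsilon)\,\nu_i(\Pi_ix)+ce^{-L\tau_1}|x|$$

for $i\neq j$ and $t\in[\tau_1,\tau_2]$. Choose $\varepsilon$ with $\theta':=\theta+c\varepsilon<1$. Then (2) holds with $\theta'$ as soon as $ce^{-L\tau_1}\le\theta'\varepsilon$. ∎

## 3 Main Results

### 3.1 Admissible Spectral Abscissas

We first prescribe the growth rate of each subsystem. The idea is that the norm $v_i$ of an unstable subsystem must exceed all the other norms in some direction.

**Theorem 1.** *Let $\gamma_1,\dots,\gamma_M\in\mathbb R$ and $r_i:=\max\{e^{\gamma_i\tau_1},e^{\gamma_i\tau_2}\}$. There exists a UES system (1) on $\mathbb R^n$ with $\alpha_1(A_i)=\gamma_i$ for all $i$ if and only if there exists $G\in\mathbb R^{M\times M}$ such that*

$$\operatorname{rank}G\le n,\qquad G_{ii}=r_i\ \ \forall i,\qquad|G_{ji}|<1\ \ \forall i\ne j.\tag{5}$$

*Proof.* (⇐) Write $G_{ji}=\phi_j(u_i)$, with vectors $u_i\in\mathbb R^n$ and linear functionals $\phi_j$. Set

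$$E_i=\mathbb Ru_i,\qquad\Pi_ix=r_i^{-1}\phi_i(x)u_i,\qquad\Lambda_i=\gamma_iI,\qquad\nu_i=|\phi_i|.$$

For $i\ne j$ and $t$ in the window,

$$\nu_j(\Pi_je^{t\Lambda_i}u_i)=e^{\gamma_it}|G_{ji}|\le|G_{ji}|\,\nu_i(u_i).$$

Lemma 2 applies, and $\alpha_1(A_i)=\gamma_i$ for large $L$.

(⇒) Take norms satisfying (2). Let $w_i=\max_{j\ne i}v_j$ and $c_i=\max_{x\ne0}v_i(x)/w_i(x)$. For $t$ in the window,

$$v_i(e^{tA_i}x)\le c_iw_i(e^{tA_i}x)\le\theta c_iv_i(x).$$

The spectral radius of $e^{tA_i}$ is $e^{\gamma_it}$, so $r_i\le\theta c_i$. Let $u_i$ attain the maximum defining $c_i$, scaled so that $v_i(u_i)=r_i$. Then $w_i(u_i)=r_i/c_i\le\theta$.

By the Hahn–Banach theorem there are functionals $\phi_i$ with $|\phi_i|\le v_i$ and $\phi_i(u_i)=r_i$. The matrix $G_{ji}=\phi_j(u_i)$ has rank at most $n$, and $|G_{ji}|\le v_j(u_i)\le\theta$ for $j\neq i$. ∎

Define

$$\mu(M,n):=\min\Big\{\max_{i\ne j}|G_{ij}|\ \Big|\ G\in\mathbb R^{M\times M},\ \operatorname{rank}G\le n,\ G_{ii}=1\ \forall i\Big\}\in[0,1].$$

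**Corollary 1.** *For all $0<\tau_1\le\tau_2$,*

$$\tau_2\,\Gamma_1(\tau_1,\tau_2)=\log\frac1{\mu(M,n)}.$$

*In particular:*

*(a) If $M\le n$, then $\Gamma_1=\infty$.*

*(b) If $M>n$, then $\tau_2\Gamma_1\le\frac12\log\frac{n(M-1)}{M-n}$. Equality holds whenever $\mathbb R^n$ contains an equiangular tight frame of $M$ vectors. For $M=n+1$ one has $\tau_2\Gamma_1=\log n$.*

*(c) If $n=2$ and $M\ge3$, then $\tau_2\Gamma_1=-\log\cos(\pi/M)$.*

*Proof.* Let $\gamma>0$. If (5) holds with all $\gamma_i\ge\gamma$, dividing each row by its diagonal entry gives $\mu(M,n)<e^{-\gamma\tau_2}$. Conversely, under this inequality, $e^{\gamma\tau_2}$ times a minimizer satisfies (5) with $\gamma_i=\gamma$. This proves the formula, and $G=I$ gives (a).

A minimizer has at most $n$ nonzero singular values, so

$$M^2=(\operatorname{tr}G)^2\le n\|G\|_F^2\le nM\big(1+(M-1)\mu(M,n)^2\big).$$

This is the bound in (b). An equiangular tight frame is a family of unit vectors with $(u_i^\top u_j)^2=\frac{M-n}{n(M-1)}$ for $i\ne j$, so its Gram matrix attains the bound. The regular simplex is such a frame for $M=n+1$. Item (c) follows from Lemma 6 in the Appendix. ∎

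**Remark 1 (Widths).** The number $\mu/(1+\mu)$ is the entrywise distance from the identity to the matrices of rank at most $n$. Equivalently, it is the Kolmogorov $n$-width of the unit ball of $\ell_1^M$ in $\ell_\infty^M$, whose value is not known in general [1, 7, 10]. The trace estimate above is the non-symmetric form of the Welch bound [14]; see [7]. We claim no novelty for the values of $\mu$, only for their identification with $\Gamma_1$.

### 3.2 Several Unstable Eigenvalues

The quantity $\Gamma_1$ does not depend on $\tau_1$. For $k\geq2$ the width of the window can become decisive.

**Theorem 2.** *Let $1\le k\le n$ and $d:=\lfloor\frac{n-k}{M-1}\rfloor$. If $n\ge Mk$, then $\Gamma_k=\infty$ for every window. If $n<Mk$, there exists $C=C(n,M)$ such that*

$$\Big|\,\tau_2\,\Gamma_k(\tau_1,\tau_2)-d\log\frac{\tau_2}{\tau_2-\tau_1}\Big|\le C,\qquad\forall\,0<\tau_1<\tau_2.\tag{6}$$

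*Proof.* If $n\ge Mk$, apply Lemma 2 with mutually orthogonal $k$-dimensional subspaces $E_i$, orthogonal projections $\Pi_i$, and $\Lambda_i=\gamma I$. The left-hand side of (4) vanishes for every $\gamma$.

Suppose now that $n<Mk$. Then

$$0\le d<k,\qquad d(M-1)\le n-k<(d+1)(M-1).\tag{7}$$

*Upper bound.* Let (1) be UES, with $\alpha_k(A_i)\ge\gamma\ge0$ for all $i$, and take norms satisfying (2). By John's theorem [5] there are $P_i\succ0$ with $|x|_{P_i}\le v_i(x)\le\sqrt n\,|x|_{P_i}$. Setting $W_i=\sum_{j\ne i}P_j$, we obtain

$$e^{tA_i^\top}W_ie^{tA_i}\preceq n(M-1)P_i,\qquad\forall t\in[\tau_1,\tau_2].\tag{8}$$

Let $\lambda_{i,1}\ge\dots\ge\lambda_{i,n}>0$ be the eigenvalues of $W_i^{-1}P_i$. By (8) and Lemma 3 in the Appendix, every $i$ satisfies

$$\lambda_{i,d+1}\cdots\lambda_{i,k}\ge c\,\big(\delta^de^{\gamma\tau_1}\big)^{2(k-d)},$$

with $c=c(n,M)>0$. By (7) and Lemma 4, for at least one $i$ the same product is bounded above in terms of $n$ and $M$. Therefore

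$$\gamma\tau_1\le d\log(1/\delta)+C_1,\qquad C_1=C_1(n,M)\ge0.\tag{9}$$

If $\delta\le1/2$, then $\tau_2\le(1+2\delta)\tau_1$ and $2\delta\log(1/\delta)\le1$. Thus $\gamma\tau_2\le d\log(1/\delta)+d+2C_1$. If $\delta>1/2$, we apply this estimate to the smaller window $[\tau_2/2,\tau_2]$ and get $\gamma\tau_2\le d\log2+d+2C_1$.

*Lower bound.* By (7), $(k-d)+Md\le n$. Choose mutually orthogonal subspaces $H,F_1,\dots,F_M$, with $\dim H=k-d$ and $\dim F_i=d$. Let $\Pi_i$ be the orthogonal projection onto $E_i=F_i\oplus H$.

Given $\gamma\ge0$, Lemma 5 provides operators $\Lambda_i$ on $E_i$, with $\alpha_k(\Lambda_i)\ge\gamma$, such that for $t$ in the window

$$|e^{t\Lambda_i}x|\le\theta|x|\quad\forall x\in H,\qquad\text{where }\theta:=C_0\delta^de^{\gamma\tau_2}.$$

Take $K>0$ with $\|e^{t\Lambda_i}\|\le\theta K$ for all $i$ and all $t$ in the window, and set $\nu_i(x)=|x_H|+K|x_{F_i}|$. For $y\in E_i$ and $j\ne i$ we have $\Pi_jy=y_H$. Hence, for $x\in E_i$,

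$$\nu_j(\Pi_je^{t\Lambda_i}x)=|(e^{t\Lambda_i}x)_H|\le\theta|x_H|+\theta K|x_{F_i}|=\theta\,\nu_i(x).\tag{10}$$

Whenever $\theta<1$, Lemma 2 yields a UES system with $\alpha_k(A_i)\geq\gamma$. Together with $\Gamma_k\ge0$, this gives $\tau_2\Gamma_k\ge d\log(1/\delta)-\log C_0$. ∎

**Remark 2 (Limiting case).** By (3) and Theorem 2, the fixed-time value $\Gamma_k(\tau,\tau)$ is finite exactly when $d=0$, that is, when $M+k\ge n+2$. For $0<d<k$ it is infinite, while $\Gamma_k$ is finite on every window of positive width.

The subsystems may also have different numbers of unstable eigenvalues. Given $\mathbf k=(k_1,\dots,k_M)$, define $\Gamma_{\mathbf k}$ as in Definition 1, with $\min_i\alpha_{k_i}(A_i)$ in place of $\min_i\alpha_k(A_i)$.

**Proposition 1.** *Let $n\ge k_1\ge\dots\ge k_M\ge1$.*

*(a) If $\tau_1<\tau_2$, then $\Gamma_{\mathbf k}=\infty$ if and only if $k_1+\dots+k_M\le n$.*

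*(b) If $\tau_1=\tau_2$, then $\Gamma_{\mathbf k}=\infty$ if and only if $k_i\le n-i+1$ for all $i$.*

*(c) If $M=2$ and $k_1+k_2>n$, then (6) holds for $\Gamma_{\mathbf k}$, with $d$ replaced by $n-\frac{k_1+k_2}2$.*

*Proof.* (a) If $\sum k_i\le n$, use orthogonal subspaces as in Theorem 2.

Conversely, consider a UES system with $\alpha_{k_i}(A_i)\geq\gamma\geq0$, and the matrices in (8). Lemma 3, with $(k,d)=(k_i,k_i-1)$, gives $\lambda_{i,k_i}\ge c\,\delta^{2(k_i-1)}e^{2\gamma\tau_1}$. For large $\gamma$ this exceeds $n$. Let $\Sigma=\sum_jP_j$. The eigenvalues of $\Sigma^{-1}P_i$ are $\lambda_{i,m}/(1+\lambda_{i,m})$, so

$$n=\sum_i\operatorname{tr}(\Sigma^{-1}P_i)>\frac n{n+1}\sum_ik_i.$$

Hence $\sum k_i\le n$.

(b) If $k_i\ge n-i+2$, then $i\ge2$. Remark 2, applied to the first $i$ subsystems with $k=k_i$, gives $\Gamma_{\mathbf k}<\infty$.

Otherwise $M\le n$. Fix $\gamma\geq0$ and put $\tau=\tau_2$. Let $\Pi_i$ be the orthogonal projection onto $E_i=\operatorname{span}(\mathbf e_i,\dots,\mathbf e_n)$, and let $\nu_i(x)=|x|+K_i|x_i|$. We choose $\Lambda_i$ and $K_i$ successively for $i=M,\dots,1$.

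Put $R_i=1+\sum_{j>i}K_j$. Vectors $y\in E_i$ have $y_j=0$ for $j<i$, so $\nu_j(\Pi_jy)\le R_i|y|$ for all $j\ne i$. Choose $\Lambda_i$ with all eigenvalues of real part at least $\gamma$, and such that

$$|e^{\tau\Lambda_i}x|\le\frac{|x|}{2R_i}\qquad\text{for }x\in E_i\text{ with }x_i=0.$$

For $i=n$ take $\Lambda_i=\gamma I$. For $i<n$ use Lemma 5, with $d=1$ and a sufficiently narrow auxiliary window ending at $\tau$. With $K_i=2R_i\|e^{\tau\Lambda_i}\|$, inequality (4) holds with $\theta=1/2$. Since $\dim E_i\ge k_i$, Lemma 2 gives $\Gamma_{\mathbf k}\geq\gamma$.

(c) Put $d_1=n-k_2$, $d_2=n-k_1$ and $q=k_1+k_2-n$, so that $k_i=d_i+q$. Since $W_1=P_2$ and $W_2=P_1$, we have $\lambda_{1,m}\lambda_{2,n+1-m}=1$. Applying Lemma 3 to both subsystems,

$$1=\prod_{i=1}^2\ \prod_{m=d_i+1}^{k_i}\lambda_{i,m}\ge c^2\big(\delta^{d_1+d_2}e^{2\gamma\tau_1}\big)^{2q}.$$

This is (9) with $(d_1+d_2)/2$ in place of $d$, and the upper bound follows as before.

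For the lower bound, repeat the construction of Theorem 2 with $\dim H=q$, $\dim F_i=d_i$ and $\theta_i=C_0\delta^{d_i}e^{\gamma\tau_2}$. After multiplying $\nu_i$ by $\sqrt{\theta_i}$, estimate (10) gives (4) with $\theta=\sqrt{\theta_1\theta_2}$. This is smaller than one when $\gamma\tau_2<\frac{d_1+d_2}2\log(1/\delta)-\log C_0$. ∎

## 4 Nonlinear Case and Examples

Smooth nonlinear terms do not remove these limitations, even if one asks only for local stability along periodic signals.

**Corollary 2.** *Let $f_1,\dots,f_M\in\mathcal C^1(\mathbb R^n,\mathbb R^n)$ vanish at the origin. Suppose that the origin of $\dot x=f_{\sigma(t)}(x)$ is Lyapunov stable for every periodic $\sigma\in\mathcal S_{\rm dw}(\tau_1,\tau_2)$. Then $\min_i\alpha_k(Df_i(0))\le\Gamma_k(\tau_1,\tau_2)$ for every $k$.*

*Proof.* Let $A_i=Df_i(0)$ and consider the compact set of $Mn\times Mn$ matrices

$$\mathcal B=\{\mathbf e_j\mathbf e_i^\top\otimes e^{tA_i}\mid i\ne j,\ t\in[\tau_1,\tau_2]\}.$$

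A finite product of elements of $\mathcal B$ is either nilpotent or of the form $\mathbf e_i\mathbf e_i^\top\otimes\Psi$. In the second case, $\Psi$ is the Jacobian at the origin of the period map of an admissible periodic signal. By the principle of linearized instability, its spectral radius is at most one.

The Berger–Wang theorem [2] implies that, if all finite products from a bounded set of matrices have spectral radius at most one, then products of length $m$ have norm $O(e^{\eta m})$ for every $\eta>0$. Since $\tau_1>0$, the matrices $A_i-\varepsilon I$ form a UES system for every $\varepsilon>0$. Letting $\varepsilon\to0$ proves the claim. ∎

**Remark 3 (Lipschitz subsystems).** The setting of [3] allows locally Lipschitz fields, and for these the growth rates are not limited when $n\ge2$. Given $\gamma>0$, let $f_i(x)=a_i(x/|x|)x$, where $a_i$ is smooth on the sphere, has maximum $\gamma$, and equals $-L$ outside a cap. Take the $M$ caps pairwise disjoint. Each subsystem has solutions growing like $e^{\gamma t}$. However, rays are invariant, and two consecutive switching intervals multiply $|x|$ by at most $e^{\gamma\tau_2-L\tau_1}$. The system is thus UES for large $L$, whatever $M$ and $\gamma$.

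### 4.1 Numerical Examples

**Example 1 (Planar subsystems).** Let $\gamma\tau_2=0.1$. We have

$$\cos(\pi/7)\approx0.9010<e^{-0.1}\approx0.9048<\cos(\pi/8)\approx0.9239.$$

By Corollary 1, no planar UES system contains eight subsystems with spectral abscissa at least $\gamma$. Seven are possible: take $A_i=(\gamma+L)u_iu_i^\top-LI$, with $u_i=(\cos\frac{\pi i}7,\sin\frac{\pi i}7)^\top$ and $L$ large.

**Example 2 (Clock accuracy).** Let $n=3$ and $M=k=2$, so that $d=1$. Here the constants can be made explicit. For $\tau_1<\tau_2$, set $\omega=\frac{\tau_2-\tau_1}{\tau_2+\tau_1}$. We claim that

$$\frac1{\tau_2}\log\frac1\omega\ \le\ \Gamma_2(\tau_1,\tau_2)\ \le\ \frac1{\tau_1}\log\frac1\omega .$$

For instance, $5.29<\Gamma_2(0.99,1)<5.35$, whereas $\Gamma_2(1,1)=\infty$.

For the lower bound, let $\gamma\geq0$, $b=2/(\tau_1+\tau_2)$ and

$$A_1=\begin{pmatrix}\gamma-b&b&0\\-b&\gamma+b&0\\0&0&-L\end{pmatrix},\qquad A_2=\begin{pmatrix}\gamma-b&0&b\\0&-L&0\\-b&0&\gamma+b\end{pmatrix}.$$

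Both matrices have eigenvalues $\gamma,\gamma,-L$. The $(1,1)$ entry of $e^{tA_i}$ is $e^{\gamma t}(1-bt)$. Hence (10) holds with $H=\mathbb R\mathbf e_1$, $F_i=\mathbb R\mathbf e_{i+1}$ and $\theta=\omega e^{\gamma\tau_2}$, and Lemma 2 applies when $\theta<1$.

For the upper bound, let $g$ be a real solution of a homogeneous second-order equation with constant real coefficients, whose characteristic roots have nonnegative real parts. Then

$$\omega|g(0)|\le\max_{[\tau_1,\tau_2]}|g|.\tag{11}$$

To see this, divide $g$ by $e^{at}$, where $a\ge0$ is the smaller real part. This does not increase the right-hand side, and leaves two cases.

- If $g=a_0+a_1\psi$, with $\psi(t)=t$ or $\psi(t)=e^{\beta t}-1$, $\beta>0$, then $\psi(\tau_1)/\psi(\tau_2)\le\tau_1/\tau_2$. Solving for $a_0$ in terms of $g(\tau_1)$ and $g(\tau_2)$ gives (11).
- Otherwise, up to scaling, $g=\sin(\beta t+\varphi)$. We may assume that the maximum in (11) is $\sin s$, with $0\le s<\pi/2$. After shifting $\varphi$ by a multiple of $\pi$, we have $|\beta t+\varphi|\le s$ on the window. The first case gives $|\varphi|\le s/\omega$, and (11) follows from the concavity of $r\mapsto\sin\min\{r,\pi/2\}$ on $\mathbb R_+$.

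Now take a UES pair with $\alpha_2(A_i)\ge\gamma\ge0$, and norms satisfying (2). Each $A_i$ has an invariant plane on which its eigenvalues have real part at least $\gamma$. The two planes share a vector $x\ne0$, and we may assume $v_2(x)\ge v_1(x)$. Choose a functional with $|\phi|\le v_2$ and $\phi(x)=v_2(x)$. Applying (11) to $g(t)=e^{-\gamma t}\phi(e^{tA_1}x)$ gives $\omega\le e^{-\gamma\tau_1}$, as claimed.

## 5 Conclusion

We used multiple Lyapunov norms to obtain limitations shared by all stable systems with given bounds on the switching intervals. The possible spectral abscissas are characterized exactly. For $k$ unstable eigenvalues per subsystem, the supremum of $\gamma\tau_2$ is determined up to an additive constant, which we have not optimized in general. Two questions remain open: the coefficient in (6) for three or more subsystems with unequal numbers of unstable eigenvalues, and the effect of bounding the stable eigenvalues, which our constructions take large in modulus.

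## A Technical Lemmas

The first lemma bounds from below how much the norm of one unstable subsystem must exceed the others. For $d=k-1$ it is an extrapolation estimate of the kind introduced by Turán [13].

**Lemma 3.** *Let $\tau_1<\tau_2$, $0\le d<k\le n$, $\kappa>0$ and $P,W\succ0$. Let $A\in\mathbb R^{n\times n}$ satisfy $\alpha_k(A)\ge\gamma\ge0$ and*

$$e^{tA^\top}We^{tA}\preceq\kappa P,\qquad\forall t\in[\tau_1,\tau_2].$$

*Then the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $W^{-1}P$ satisfy*

$$\lambda_{d+1}\cdots\lambda_k\ge c\,\big(\delta^de^{\gamma\tau_1}\big)^{2(k-d)},$$

*where $c>0$ depends only on $n$ and $\kappa$.*

*Proof.* Let $E\subset\mathbb C^n$ be a $k$-dimensional $A$-invariant subspace on which all eigenvalues have real part at least $\gamma$. Put

$$q=k-d,\qquad N=\lceil k/\delta\rceil\le2k/\delta,\qquad h=\tau_2/N,\qquad S=e^{-h(A-\gamma I)}|_E.$$

The eigenvalues of $S$ have modulus at most one. Equip $E$ with the Hermitian norm

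$$\|x\|^2=\sum_{m=0}^{k-1}|S^mx|_W^2\ \ge\ |x|_W^2.$$

Operator norms and singular values below refer to this norm. The moduli of the non-leading coefficients of the characteristic polynomial of $S$ sum to at most $2^k-1$. By the Cayley–Hamilton theorem, $|S^kx|_W\le(2^k-1)\|x\|$, and hence $\|S\|\le2^k$.

For $0\le m<k$ we have $S^{m-N}=e^{t(A-\gamma I)}|_E$, with $t=\tau_2-mh\in[\tau_1,\tau_2]$. The hypothesis therefore gives

$$\|S^{-N}x\|^2\le k\kappa\,e^{-2\gamma\tau_1}|x|_P^2,\qquad\forall x\in E.$$

Let $s_1\ge\dots\ge s_k$ be the singular values of $S^{-N}$. The Courant–Fischer principle, applied to $|x|_P^2/|x|_W^2$, yields $\lambda_m\ge(k\kappa)^{-1}e^{2\gamma\tau_1}s_m^2$ for $m\le k$. The numbers $s_{d+1},\dots,s_k$ are the reciprocals of the $q$ largest singular values of $S^N$. In terms of the exterior power $\wedge^qS$, we get

$$\lambda_{d+1}\cdots\lambda_k\ge(k\kappa)^{-q}e^{2q\gamma\tau_1}\,\|(\wedge^qS)^N\|^{-2}.\tag{12}$$

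Take an orthonormal basis $\xi_1,\dots,\xi_k$ in which $S$ is upper triangular. Give the basis vector $\xi_{m_1}\wedge\dots\wedge\xi_{m_q}$ the weight $m_1+\dots+m_q$. Then $\wedge^qS=D+U$, where $D$ is diagonal with $\|D\|\le1$, while $U$ strictly lowers the weight and $\|U\|\le2^{kq}+1$.

The largest and smallest weights differ by $qd$. Thus every word in $D$ and $U$ with more than $qd$ letters $U$ vanishes, and

$$\|(\wedge^qS)^N\|\le\sum_{r=0}^{qd}\binom Nr\|U\|^r\le(1+N\|U\|)^{qd}\le C(n)\,\delta^{-qd}.$$

Substituting in (12) concludes the proof. ∎

The second lemma shows that these products cannot be large for all subsystems at once.

**Lemma 4.** *Let $0\le d<k\le n$ and $n-k<(d+1)(M-1)$. Given $n\times n$ matrices $P_1,\dots,P_M\succ0$, let $\lambda_{i,1}\ge\dots\ge\lambda_{i,n}$ be the eigenvalues of $(\sum_{j\ne i}P_j)^{-1}P_i$. Then*

$$\min_{i\in\mathcal I}\ \lambda_{i,d+1}\cdots\lambda_{i,k}\le C(n,M).$$

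*Proof.* After a congruence we may assume $\sum_jP_j=I$. Let $p_{j,1}\ge\dots\ge p_{j,n}$ be the eigenvalues of $P_j$, which lie in $(0,1)$, and fix orthonormal eigenvectors for each $P_j$. Put $\eta_{j,m}=1-p_{j,m}$, so that $\lambda_{j,m}=p_{j,m}/\eta_{j,m}$.

Choose $i$ maximizing $T_i:=\prod_{m>d}\eta_{i,m}$. If $p_{i,d+1}\le1/2$, the product in the statement is at most one. Otherwise

$$\lambda_{i,d+1}\cdots\lambda_{i,k}\le2^d\,\frac{p_{i,1}\cdots p_{i,k}}{T_i}.\tag{13}$$

Set $\varepsilon=1/(8n^2M^2)$. List all the numbers $\eta_{j,m}\le\varepsilon$ with $j\ne i$ as $\eta_1\le\dots\le\eta_N$, and let $u_1,\dots,u_N$ be the corresponding eigenvectors. The list may be empty. If $u_r$ comes from $P_j$, then

$$u_r^\top P_lu_r\le u_r^\top(I-P_j)u_r=\eta_r,\qquad\forall l\ne j.\tag{14}$$

If $u_s$ comes from such a $P_l$, then $P_l\succeq\frac12u_su_s^\top$, and (14) gives $|u_r^\top u_s|\le\sqrt{2\varepsilon}=1/(2nM)$. Vectors coming from the same matrix are orthogonal. Since $N\le nM$, the Gram matrix of $u_1,\dots,u_N$ is at least $\frac12I$. In particular $N\le n$.

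For $x=\sum_{s\le r}a_su_s$, inequality (14) with $l=i$ gives

$$|x|_{P_i}^2\le\eta_r\Big(\sum_s|a_s|\Big)^2\le2n\,\eta_r|x|^2.$$

By the Courant–Fischer principle, $p_{i,n+1-r}\le2n\,\eta_r$ for all $r\le N$. Hence

$$p_{i,1}\cdots p_{i,k}\le(2n)^n\prod_{n-k<r\le N}\eta_r.\tag{15}$$

Since $n-k<(d+1)(M-1)$, some $j\ne i$ contributes at most $d$ of the entries $\eta_r$ with $r\le n-k$. Let $\eta_{j,1}\le\dots\le\eta_{j,N_j}$ be all its entries in the list. The product on the right of (15) contains all but at most $d$ of them, and all its factors are less than one. It is therefore at most

$$\prod_{d<m\le N_j}\eta_{j,m}\le\varepsilon^{-n}T_j\le\varepsilon^{-n}T_i.$$

Together with (13) and (15), this proves the claim with $C=(4n/\varepsilon)^n$. ∎

The next lemma builds a matrix with only unstable eigenvalues whose flow strongly contracts a subspace of codimension $d$ throughout a narrow window.

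**Lemma 5.** *Let $0\le d<k\le n$. There exists $C_0=C_0(n)\ge1$ with the following property. For all $0<\tau_1<\tau_2$ and $\gamma\ge0$, there is $\Lambda\in\mathbb R^{k\times k}$ with $\alpha_k(\Lambda)\ge\gamma$ and*

$$|e^{t\Lambda}x|\le C_0\,\delta^de^{\gamma\tau_2}|x|,\qquad\forall t\in[\tau_1,\tau_2],\ \forall x\in\operatorname{span}(\mathbf e_{d+1},\dots,\mathbf e_k).$$

*Proof.* For $d=0$ take $\Lambda=\gamma I$. Let $d\ge1$.

The entire function $z^de^z-1$ has a positive zero and finitely many real zeros. It has infinitely many complex zeros. Otherwise, by Hadamard's factorization theorem [12], it would equal $Q(z)e^{az}$ for some polynomial $Q$. Its limit $-1$ as $z\to-\infty$ would force $Q$ to be constant and $\operatorname{Re}a=0$, contradicting its unboundedness on $\mathbb R$.

We can therefore choose $k$ distinct zeros forming a set closed under conjugation. Let $X$ be the real companion matrix with these eigenvalues, so that $X\mathbf e_m=\mathbf e_{m+1}$ for $m<k$. It depends only on $k$ and $d$. Since $X$ is diagonalizable, $e^XX^d=I$, and so $e^X\mathbf e_m=\mathbf e_{m-d}$ for $m>d$.

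Let $b=\|X\|_F$, $D=\operatorname{diag}(\delta^{-1},\dots,\delta^{-k})$ and $Y=DXD^{-1}$. We have $Y_{lm}=\delta^{m-l}X_{lm}$, and $X_{lm}=0$ for $l>m+1$. Thus

$$\|Y\|\le b/\delta,\qquad e^Y\mathbf e_m=\delta^d\,\mathbf e_{m-d}\quad\forall m>d.$$

For $s\in[1-\delta,1]$ and $x\in\operatorname{span}(\mathbf e_{d+1},\dots,\mathbf e_k)$, it follows that

$$|e^{sY}x|\le e^{\delta\|Y\|}|e^Yx|\le e^b\delta^d|x|.$$

The eigenvalues of $Y$ are those of $X$, and have modulus at most $b$. Hence $\Lambda=\gamma I+(Y+bI)/\tau_2$ has the required properties, with constant $e^{2b}$. Take $C_0$ to be the largest of these constants over $d<k\le n$. ∎

Finally, we include for completeness a computation of the planar value of $\mu$.

**Lemma 6.** *For $M\ge3$, $\mu(M,2)=\cos(\pi/M)$.*

*Proof.* The matrix $G_{ij}=\cos(\pi(i-j)/M)$ shows that $\mu:=\mu(M,2)\le\cos(\pi/M)<1$.

Write a minimizer as $G_{ji}=\phi_j(u_i)$, with $u_i\in\mathbb R^2$. Since $\mu<1$, no two $u_i$ are parallel. Label the vectors $\pm u_i$ counterclockwise as $z_m$, $m\in\mathbb Z$, with $z_{m+M}=-z_m$. The numbers $c_m=1/\det(z_m,z_{m+1})$ are positive and $M$-periodic. By Cramer's rule there are $M$-periodic numbers $b_m$ with

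$$c_{m-1}z_{m-1}+c_mz_{m+1}=b_mz_m.$$

Applying the functional $\pm\phi_i$ that equals one at $z_m$ gives $b_m\le\mu(c_{m-1}+c_m)$.

Fix $l$, and let $h_m=\det(z_l,z_m)$ and $y_m=\sin(\pi(m-l)/M)$. Both sequences are positive for $l<m<l+M$ and vanish at the two endpoints. By the arithmetic–geometric mean inequality,

$$\sum_{m=l}^{l+M-1}b_my_m^2=\sum_{m=l+1}^{l+M-2}c_m\Big(\frac{h_{m+1}}{h_m}y_m^2+\frac{h_m}{h_{m+1}}y_{m+1}^2\Big)\ge2\sum_{m=l}^{l+M-1}c_my_my_{m+1}.$$

The outer sums run over a full period. Averaging over $l=1,\dots,M$ replaces $y_m^2$ by $\frac12$ and $y_my_{m+1}$ by $\frac12\cos(\pi/M)$. Therefore $2\mu\sum c_m\ge\sum b_m\ge2\cos(\pi/M)\sum c_m$. ∎
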